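\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}{Condition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\epsilon}

\title{Global Non-convex Optimization\\ with a Universal Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Erdogdu, Mackey, and Shamir showed that a non-convex objective $f$ can be minimized by discretizing a diffusion whose coefficients and invariant measure are tailored to $f$. We prove that, up to polynomial factors, this tailoring is never needed. We construct one explicit diffusion, a system of Brownian particles that repel one another in objective value. On every smooth objective, its Euler discretization is polynomially competitive with every dissipative diffusion that succeeds from all starting points and has an invariant density $e^{h(f)}$, for any Lipschitz $h$. The competitor may be non-reversible, degenerate, and built with full knowledge of $f$. On a torus it may also have memory, many interacting particles, and a time-varying $h$. The proof solves the design problem by duality: a single minimax rate limits all such processes, and our diffusion attains it within a factor of $13$. We also show that the best target can be exponentially faster than all Gibbs and flat-histogram targets, and that no black-box algorithm can compete with all annealing schedules.
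\end{abstract}

\section{Introduction}
We study the problem
\[
\underset{x}{\text{minimize}}\ f(x)
\]
for a smooth non-convex function of $d$ variables that is accessed through its values and gradients. The worst case requires exponentially many queries \cite{ma}, so useful guarantees must depend on the instance. The Langevin algorithm has such a guarantee. It follows a diffusion that preserves the Gibbs measure $e^{-\gamma f}$, and it is efficient whenever that diffusion is fast \cite{raginsky,xu,zhang}.

Erdogdu, Mackey, and Shamir \cite{ems} turned this fact into a design method. The user chooses a target density $e^{h(f)}$, which need not be a Gibbs measure, and then chooses drift and diffusion coefficients that preserve it. They proved that a successful design yields an algorithm, and they built designs by hand for objectives outside the Langevin theory. Their work leaves two questions open. What is the best that design can achieve for a given $f$? And how can it be achieved when $f$ is a black box? The space of designs is infinite-dimensional, and a wrong choice can be exponentially slow.

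We answer both questions up to polynomial factors. The answer to the second is the diffusion
\begin{equation}\label{eq:intro}
dX^i_t=-\Big[\nabla U(X^i_t)+\sum_{j\ne i}k'\big(f(X^i_t)-f(X^j_t)\big)\nabla f(X^i_t)\Big]dt+\sqrt2\,dW^i_t,\qquad i=1,\dots,N,
\end{equation}
where $U$ is a confining potential and $k(s)$ is a smoothed version of $e^{-\Gamma|s|}$. No term in \eqref{eq:intro} prefers small values of $f$. The particles only push their objective values apart. We make four contributions.

\begin{itemize}
\item We prove a minimax theorem for the choice of target (Theorem~\ref{thm:duality}). Let $\Lambda$ be the best rate at which a Langevin diffusion with target $e^{h(f)}$ reaches a sublevel set of $f$. Then a single test function certifies that no target does better.
\item We show that $\Lambda$ limits every design (Theorems~\ref{thm:limit} and~\ref{thm:diss}). Whatever its coefficients, a design needs time at least $\Lambda^{-1/2}$, up to explicit polynomial factors, to succeed from all starting points.
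\item We show that \eqref{eq:intro} reaches every sublevel set at rate at least $\Lambda/13$ (Theorem~\ref{thm:universal}). Hence, \emph{if any design reaches level $\ell$ in time $T$, then the Euler discretization of \eqref{eq:intro} reaches level $\ell+\eps$ at a cost polynomial in $T$, $d$, $1/\eps$, and the sizes of the coefficients and Lipschitz constants} (Corollary~\ref{cor:main}). The design need not be known or computable, and it need not mix rapidly.
\item We prove two exponential separations. No short list of targets, and no Gibbs or flat-histogram target, comes close to $\Lambda$ in general (Theorem~\ref{thm:targets}). And while one algorithm can compete with every temperature that is a function of $f$, none can compete with every temperature that is a function of time (Theorem~\ref{thm:anneal}).
\end{itemize}

Our polynomials have high degree, and we have not tried to lower it. The aim is to identify which objectives diffusion design makes tractable and to solve all of them with one method. After a review of earlier work, Section~\ref{sec:prelim} formalizes the design problem. Section~\ref{sec:limits} bounds what designs can do, Section~\ref{sec:universal} analyzes \eqref{eq:intro}, and Section~\ref{sec:apps} gives an application and the separations. All proofs are in the appendix.

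\subsection{Related work}
Non-asymptotic guarantees for the Langevin algorithm were obtained from spectral gaps in \cite{raginsky,xu} and from a restricted Cheeger constant in \cite{zhang}, whose hitting-time viewpoint we share. Those results and the results of \cite{ems} analyze a diffusion supplied by the user. Gao, Xu, and Zhou \cite{gao} choose a state-dependent temperature by solving a Hamilton--Jacobi--Bellman equation on the whole space. Kontoyiannis and Meyn \cite{km} tune temperatures and restarts using low-temperature asymptotics and bounds on the energy barriers. We know of no earlier algorithm that provably competes with the best design for each objective.

The idea of spreading a simulation across energy levels is old. It underlies multicanonical and Wang--Landau sampling \cite{berg,wl} and metadynamics with one or many walkers \cite{laio,raiteri}. It was proposed for optimization, with largely heuristic support, in \cite{hesselbo,hutter}. Convergence theorems for adaptive biasing include \cite{lrs,fort}. The closest is that of Leli\`evre, Lin, and Monmarch\'e \cite{llm}, who prove exponential convergence for a mean-field diffusion that penalizes concentration of a coordinate marginal. Our diffusion belongs to this family. The difference lies in the benchmark. That literature aims at the flat-histogram measure, which is known from experiments to be suboptimal \cite{trebst}. We compete with all targets at once, including on objectives for which the flat-histogram diffusion is exponentially slow.

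Convex duality was used to optimize the transition rates of a Markov chain with a fixed target in \cite{boyd}; we use it to optimize the target. For a fixed target, the principle that non-reversibility and auxiliary variables gain at most a square root is due to Chen, Lov\'asz, and Pak \cite{clp}, with a continuous version in \cite{eberle}. Theorem~\ref{thm:limit} is a hitting-time analogue that holds for all targets simultaneously.

\section{The Diffusion Design Problem: Preliminaries}\label{sec:prelim}
Let $\X$ be the torus $\T^d=(\R/2\pi\mathbb Z)^d$ or the space $\R^d$. We first consider bounded objectives. Section~\ref{sec:diss} reduces the unbounded objectives of \cite{ems} to this case.

\begin{condition}[Smooth objective and reference measure]\label{con:smooth}
The measure $\mu(dx)=e^{-U(x)}dx$ is a probability measure on $\X$. The functions $f$ and $U$ are $C^2$, with gradients and Hessians bounded in norm by $L\ge1$. The values of $f$ lie in a compact interval $I$ of length $E>0$. We can sample from a distribution $\nu\le e^{L}\mu$.
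\end{condition}

On the torus, $\mu$ and $\nu$ may simply be uniform. Fix $\Gamma\ge1$, and let $\HH$ be the set of $\Gamma$-Lipschitz functions $h:I\to\R$. Each $h\in\HH$ defines a \emph{target} $p_h\propto e^{h(f)-U}$. For smooth $h$, its Langevin diffusion is
\begin{equation}\label{eq:langevin}
dZ_t=-\big[\nabla U(Z_t)-h'(f(Z_t))\nabla f(Z_t)\big]dt+\sqrt2\,dW_t .
\end{equation}
Thus $-h'$ is an inverse temperature that depends on the current value of $f$, and Gibbs measures correspond to linear $h$. The generalized Gibbs measures of \cite{ems} have exponent $-\gamma(f-f^*)^\theta$, where $f^*=\min f$ and $\theta\in(0,1]$. This is within $1$ of $h(f)$ for the convex, $\gamma^{1/\theta}$-Lipschitz function $h(s)=-\gamma(s-f^*+\gamma^{-1/\theta})^\theta$ on $[f^*,\infty)$. Our conditions will tolerate such an error.

For a level $\ell$, let $\DD_\ell$ be the set of nonzero, compactly supported Lipschitz functions that vanish on $\{f\le\ell\}$. Define the \emph{escape rate} of a target and the \emph{optimal rate} by
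\begin{equation}\label{eq:rate}
\lambda_h(\ell)=\inf_{u\in\DD_\ell}\frac{\int|\nabla u|^2p_h}{\int u^2p_h},\qquad
\Lambda(\ell)=\sup_{h\in\HH}\lambda_h(\ell).
\end{equation}
If $f\le\ell$ everywhere, both are $\infty$ and there is nothing to optimize, so we ignore this case in the proofs.

The name reflects a standard fact about killed reversible diffusions \cite[Sec.~4.4]{fot}. Let $q$ be a probability density with $\nabla\log q$ bounded and Lipschitz, and let $\Omega$ be open. Let $S_t(x)$ be the probability that the solution of $dZ_t=\nabla\log q(Z_t)dt+\sqrt2\,dW_t$ from $x$ stays in $\Omega$ during $[0,t]$. Then
\begin{equation}\label{eq:killed}
\int|\nabla F|^2q\ge\lambda\int F^2q\ \text{ for all }F\in C_c^\infty(\Omega)
\quad\Longrightarrow\quad \|S_t\|_{L^2(q)}\le e^{-\lambda t}.
\end{equation}

\paragraph{Notation.} We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\Ball_R$ for the closed ball of radius $R$ about the origin. The letters $c,C$ denote positive absolute constants. We fix a smooth even function $\chi:\R\to[0,1]$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[-\frac12,\frac12]$, and is supported in $(-1,1)$.

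\section{Explicit Limits on Diffusion Design}\label{sec:limits}
A function $u$ with a small quotient in \eqref{eq:rate} describes a trap for the target $p_h$. Different targets usually have different traps: cold ones are caught in local minima, and hot ones in regions of large volume. Our first result says that if every target has a trap, then one trap catches them all.

\begin{theorem}[Duality for the choice of target]\label{thm:duality}
Under Condition~\ref{con:smooth},
\[
\Lambda(\ell)=\inf_{u\in\DD_\ell}\ \sup_{h\in\HH}\ \frac{\int|\nabla u|^2p_h}{\int u^2p_h}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:duality}. Because the common trap does not depend on $h$, it also catches processes that change their target over time or couple many particles through their values. This lets us treat the following class.

\begin{condition}[Successful design on the torus]\label{con:design}
Let $\X=\T^d$ and $A,T\ge1$. The process $Z_t=(Z^1_t,\dots,Z^K_t)\in\X^K$ satisfies $dZ_t=b_t\,dt+\sigma_t\,dW_t$ with progressively measurable coefficients, and the following hold.
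\begin{enumerate}
\item[(i)] For $t\le T$, we have $\EE[\,|b_t|^2\mid Z_t]\le A^2$ and $\EE[\,\|\sigma_t\|_F^4\mid Z_t]\le A^2$.
\item[(ii)] For $t\le T$, the law of $Z_t$ has a density $p_t$ with
\[
\Big|\log p_t(z)+\sum_{i}U(z^i)-h_t\big(f(z^1),\dots,f(z^K)\big)\Big|\le1
\]
for some $h_t:I^K\to\R$ that is $\Gamma$-Lipschitz in each argument.
\item[(iii)] Almost surely, $\PP\big(\min_{i\le K,\,t\le T}f(Z^i_t)\le\ell\ \big|\ Z_0\big)\ge\frac12$.
\end{enumerate}
\end{condition}

For a Markov diffusion with invariant density $p_h$, take $K=1$ and $Z_0\sim p_h$. Then (iii) asks for success from almost every starting point. The process need not be Markov, so auxiliary variables are allowed. Parts (i) and (ii) hold for the stationary versions of kinetic Langevin dynamics, simulated tempering with arbitrary weights, and replica exchange with swapped temperatures. They also hold for bounded drifts that exactly track a path of targets. The coefficients may depend on $f$ in any way, for instance through the location of its minimizer.

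\begin{theorem}[The optimal rate governs all designs]\label{thm:limit}
Under Conditions~\ref{con:smooth} and~\ref{con:design}, for every $\eps>0$,
\[
\Lambda(\ell+\eps)\ \ge\ \frac1K\Big(\frac{\delta}{140\,dKAT}\Big)^2,
\qquad\text{where}\quad \delta=\min\Big\{\frac{\eps}{L},\frac1{2\sqrt K\,\Gamma L}\Big\}.
\]
Conversely, if Condition~\ref{con:smooth} holds on $\T^d$ and $\Lambda(\ell)>0$, then some diffusion \eqref{eq:langevin} satisfies Condition~\ref{con:design} with $K=1$, $A=2\max\{\Gamma L,d\}$, and $T=1+(16\Gamma^2L^2+4d)/\Lambda(\ell)$.
\end{theorem}

Appendix~\ref{app:limit} contains the proof. Up to the slack $\eps$, a design with polynomially bounded parameters therefore exists exactly when $1/\Lambda$ is polynomially bounded.

\subsection{Dissipative diffusions on Euclidean space}\label{sec:diss}
We now turn to the setting of \cite{ems}, in which the objective and the coefficients may be unbounded.

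\begin{condition}[Successful dissipative design]\label{con:diss}
Let $f\in C^2(\R^d)$, and let $dZ_t=b(Z_t)dt+\sigma(Z_t)dW_t$ have locally Lipschitz coefficients. For some $\alpha,\beta,T>0$, with $R_0=\sqrt{(\beta+1)/\alpha}$, and some $R\ge4+2\sqrt{R_0^2+\beta T}$, the following hold.
\begin{enumerate}
\item[(i)] $2\langle b(x),x\rangle+\|\sigma(x)\|_F^2\le-\alpha|x|^2+\beta$ for all $x$.
\item[(ii)] There is an invariant probability density $p$ with $|\log p-h(f)|\le1$ on $\Ball_R$, for some $\Gamma$-Lipschitz $h:\R\to\R$.
\item[(iii)] From every point of $\Ball_{R_0}$, the diffusion reaches $\{f\le\ell\}$ by time $T$ with probability at least $\frac12$.
\end{enumerate}
\end{condition}

Part (i) is the dissipativity condition of \cite{ems}, and (ii) covers their Gibbs and generalized Gibbs targets. Part (iii) is weaker than their conclusion. Indeed, as the step size tends to zero, their Theorem~3.1 bounds $\frac1T\int_0^T\EE f(Z_t)\,dt-f^*$ by an explicit number $\eps_0$, uniformly over starting points in $\Ball_{R_0}$. Markov's inequality at a uniformly random time then gives (iii) with $\ell=f^*+2\eps_0$.

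To return to Condition~\ref{con:smooth}, set
\[
\phi(x)=\chi\big(|x|/(2R)\big)\,x,\qquad \bar f=f\circ\phi .
\]
Then $\bar f=f$ on $\Ball_R$, and a point $x$ with small $\bar f$ yields the point $\phi(x)$ with small $f$. Let $L_0\ge1$ bound $|\nabla\bar f|$ and $|\nabla^2\bar f|$. An absolute constant times the corresponding bound for $f$ on $\Ball_{2R}$ will do. Fix a $C^2$ function $\Psi$ with bounded first and second derivatives that vanishes on $(-\infty,0]$ and satisfies $t-1\le\Psi(t)\le t$ for $t\ge0$. Put
\begin{equation}\label{eq:wall}
\delta=\min\Big\{\frac{\eps}{L_0},\frac1{\Gamma L_0+d}\Big\},\qquad U(x)=\text{const}+\Psi\Big(\frac{3(|x|-R)}{\delta}\Big).
\end{equation}

\begin{theorem}[The optimal rate governs dissipative designs]\label{thm:diss}
Assume Condition~\ref{con:diss}, and let $A\ge1$ bound $|b|$ and $\|\sigma\|_F^2$ on $\Ball_R$. The pair $(\bar f,U)$ satisfies Condition~\ref{con:smooth} with $L=C/\delta^2$, $E=4RL_0$, and $\nu$ uniform on $\Ball_R$. Its optimal rate obeys
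\[
\Lambda(\ell+\eps)\ \ge\ \frac{c\,\delta^3}{R\,\big(dA(R^2+T)\big)^2}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:diss}, needs no ellipticity, no Stein factors, and no bounds on derivatives of the coefficients. Under the growth assumptions of \cite{ems}, both $A$ and $L_0$ are polynomial in $R$.

\section{Explicit Bounds for a Universal Diffusion}\label{sec:universal}
It remains to attain $\Lambda$ without knowing the best $h$. Let
\[
J=\lceil\Gamma E\rceil,\qquad N=3J(J+1),\qquad k(s)=\exp\big(-\sqrt{\Gamma^2s^2+N^{-2}}\,\big),
\]
and define, for $x=(x^1,\dots,x^N)\in\X^N$,
\[
V(x)=\sum_iU(x^i)+\sum_{i<j}k\big(f(x^i)-f(x^j)\big),\qquad \Pi\propto e^{-V}.
\]
The system \eqref{eq:intro} is the Langevin diffusion for $\Pi$. We start its particles independently from $\nu$.

\begin{theorem}[One diffusion attains the optimal rate]\label{thm:universal}
Under Condition~\ref{con:smooth}, for every level $\ell$ and every $F\in C_c^\infty(\{f>\ell\}^N)$,
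\begin{equation}\label{eq:universal}
\int|\nabla F|^2\,d\Pi\ \ge\ \frac{\Lambda(\ell)}{13}\int F^2\,d\Pi .
\end{equation}
Consequently, the first time $\tau_\ell$ at which a particle of \eqref{eq:intro} enters $\{f\le\ell\}$ satisfies
\[
\PP(\tau_\ell>t)\le\exp\big(N^2+NL-\Lambda(\ell)\,t/13\big).
\]
\end{theorem}

We prove this in Appendix~\ref{app:universal}; here is the mechanism. Given the other particles, particle $i$ has target $e^{-H_i(f)-U}$, where $H_i(s)=\sum_{j\ne i}k(s-f(x^j))$. This target need not resemble the best $p_h$, and the system need never learn $h$. Instead, raise the graph of $h$ from below until it touches the graph of $-H_i$. If particle $i$ sits at the point of contact, its own target is at least as favorable to every move as $p_h$ is. The kernel is chosen so that, for every $h$ and every configuration, some particle is within a constant of contact. That particle may change from one moment to the next.

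The algorithm is the Euler discretization
\begin{equation}\label{eq:euler}
X_{m+1}=X_m-\eta\nabla V(X_m)+\sqrt{2\eta}\,\xi_m,\qquad X_0\sim\nu^{\otimes N},
\end{equation}
with independent standard Gaussian vectors $\xi_m$. It returns the best particle position seen in $M$ steps. Each step evaluates $f$ and $\nabla f$ at $N$ points.

\begin{theorem}[Optimization error of the discretized diffusion]\label{thm:euler}
Assume Condition~\ref{con:smooth}, and let $\eps>0$ and $0<\lambda\le\min\{1,\Lambda(\ell)\}$. Set $t=13(N^2+NL+3)/\lambda$ and $G=4N^2\Gamma^2L^2$. If
\[
M\ge60\,d\,t\,\big(tNG^2+L^2/\eps^2\big)\qquad\text{and}\qquad\eta=t/M,
\]
then $\min_{m\le M,\,i\le N}f(X^i_m)\le\ell+\eps$ with probability at least $\frac34$.
\end{theorem}

See Appendix~\ref{app:euler} for the proof. The algorithm does not use $\ell$ or $f^*$. Combining Theorem~\ref{thm:euler} with Section~\ref{sec:limits} gives our main result.

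\begin{corollary}[Universality]\label{cor:main}
Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] Conditions~\ref{con:smooth} and~\ref{con:design} hold, and $S\ge\max\{2,d,L,E,\Gamma,K,A,T,1/\eps\}$.
\item[(b)] Condition~\ref{con:diss} holds, and $S\ge\max\{d,R,L_0,\Gamma,A,T,1/\eps\}$.
\end{enumerate}
Then \eqref{eq:euler} yields a point with $f\le\ell+2\eps$, with probability at least $\frac34$, after at most $S^C$ evaluations of $f$ and $\nabla f$. Its parameters depend on the design only through $S$ and, in case (b), $R$.
\end{corollary}

Indeed, the hypotheses persist when $L,E,\Gamma,L_0$ are increased to $S$, and we may decrease $\eps$ to $1/S$. Theorem~\ref{thm:limit} or~\ref{thm:diss} then gives $\Lambda(\ell+\eps)\ge S^{-C}$, and Theorem~\ref{thm:euler} applies at level $\ell+\eps$. In case (b), we run the algorithm on $(\bar f,U)$ and apply $\phi$ to its output. Independent repetitions raise the success probability, and unknown upper bounds can be guessed by doubling.

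\section{Applications to Non-convex Optimization}\label{sec:apps}

\subsection{Objectives with an unknown distortion}
Suppose that the Langevin diffusion for a function $f_0$ at inverse temperature $\gamma$ satisfies Condition~\ref{con:diss}, but we can only query $f=\varphi\circ f_0$ for an unknown $C^2$ function $\varphi$ with $\varphi'>0$. We cannot run that diffusion. It is nonetheless a design for $f$, with level $\varphi(\ell)$ and $h=\text{const}-\gamma\varphi^{-1}$ on $f(\Ball_R)$. Corollary~\ref{cor:main} therefore applies with any $\Gamma\ge\gamma/\min_{f_0(\Ball_R)}\varphi'$. In this way, polynomial Langevin guarantees extend to every monotone distortion for which $\varphi'$, $1/\varphi'$, and $\varphi''$ are polynomially bounded on the relevant range. The heavy-tailed example of \cite{ems}, a multiple of $\log(1+\frac12|x|^2)$, is such a distortion of a quadratic.

\subsection{No standard target is universal}
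One might hope to replace \eqref{eq:intro} by a search over a few targets, or by the flat-histogram target. At resolution $1/\Gamma$, the latter is given by $h=-\log D_f\in\HH$, where
\[
D_f(s)=\int e^{-\Gamma|f(x)-s|}\,\mu(dx)
\]
is the smoothed density of states. Both ideas fail, already in one dimension.

\begin{theorem}[Exponentially many targets are needed]\label{thm:targets}
Fix $a\ge2$, let $n$ be sufficiently large, and set $\Gamma=n^a$ and $\ell=-\frac12$. There are a reference measure on $\T^1$ and $2^n$ objectives with minimum $-1$, satisfying Condition~\ref{con:smooth} with $L$ and $E$ polynomial in $n$, such that:
\begin{enumerate}
\item[(i)] every objective has $\Lambda(\ell)\ge c$;
\item[(ii)] each $h\in\HH$ has $\lambda_h(\ell)\le e^{-n/3}$ for all but at most one objective;
\item[(iii)] every objective has $\lambda_h(\ell)\le e^{-n/3}$ for all convex $h\in\HH$ and for $h=-\log D_f$;
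\item[(iv)] the functions $D_f$ of all the objectives agree on $I$ within a factor of $2$.
\end{enumerate}
\end{theorem}

The construction is in Appendix~\ref{app:targets}. Part (iii) covers Gibbs, generalized Gibbs, and flat-histogram targets. By (ii) and (iv), knowing the density of states within a factor of $2$ does not reveal a good target. Other coefficients cannot rescue a bad target, because the proof of Theorem~\ref{thm:limit} bounds $\lambda_h$ itself when $K=1$ and the target is fixed. Yet by (i), the algorithm \eqref{eq:euler} solves all of these instances in polynomial time.

\subsection{No algorithm competes with annealing schedules}
Success from all starting points cannot be weakened to success from one. On the torus, a constant drift preserves the uniform measure and can carry the origin to a hidden minimizer. The assumption on the density is also needed, even for the most familiar processes that violate it. Replace the inverse temperature $-h'(f(Z_t))$ in \eqref{eq:langevin} by a function of time:
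\begin{equation}\label{eq:anneal}
dZ_t=-\big[\nabla U(Z_t)+\gamma(t)\nabla f(Z_t)\big]dt+\sqrt2\,dW_t .
\end{equation}
We allow reheating, so $\gamma$ need not be monotone. The law of $Z_t$ can then be far from every target.

\begin{theorem}[Annealing has no universal competitor]\label{thm:anneal}
For every $d$, there are a reference measure on $\T^d$ and $2^d$ objectives, satisfying Condition~\ref{con:smooth} with $L$ and $E$ polynomial in $d$, such that:
\begin{enumerate}
\item[(i)] for each objective, some schedule $\gamma:[0,20d^2]\to[0,2000d^3]$ takes \eqref{eq:anneal} from every starting point to $\{f\le-d-2\}$ with probability at least $\frac12$;
\item[(ii)] any randomized algorithm that knows $U$ and makes at most $q$ queries to $f$ and its derivatives returns a point with $f<-d$ with probability at most $(q+1)2^{-d}$ on some objective.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:anneal}, borrows the memory effect of the Preisach and Stoner--Wohlfarth models of magnetic hysteresis \cite{preisach,stoner}. A schedule can write a $d$-bit address into the state of the diffusion.

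\section{Conclusion}
The power of diffusion design on a given objective is captured, up to polynomial factors, by one minimax rate. One explicit diffusion attains that rate on every objective. The existence of a good design, which \cite{ems} gives tools to certify, is thus enough for polynomial-time black-box optimization. The same statement is false for annealing schedules. We have not determined the smallest possible overhead, and our result for designs with memory or many particles is limited to the torus.

\appendix

\section{Proof of Theorem~\ref{thm:duality}: Duality for the choice of target}\label{app:duality}
The inequality $\sup\inf\le\inf\sup$ is immediate. For the reverse, fix $\lambda>\Lambda(\ell)$, and let
\[
\mathcal G=\{e^h:\ h\in\HH,\ h(\min I)=0\}.
\]
This set is compact in $C(I)$ by the Arzel\`a--Ascoli theorem. It is convex, because it consists of the positive functions with $g(\min I)=1$ that satisfy the linear constraints $g(s)\le e^{\Gamma|s-s'|}g(s')$. Define
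\[
Q(g,u)=\int\big(\lambda u^2-|\nabla u|^2\big)\,g(f)\,d\mu ,
\]
which is linear and continuous in $g$. For each $g\in\mathcal G$, some $u\in\DD_\ell$ has $Q(g,u)>0$. By compactness, there are $u_1,\dots,u_n\in\DD_\ell$ with $\max_jQ(g,u_j)>0$ for all $g\in\mathcal G$.

The compact convex set $\{(Q(g,u_j))_{j\le n}:g\in\mathcal G\}$ is therefore disjoint from the closed convex cone $(-\infty,0]^n$. A separating hyperplane gives weights $w_j\ge0$ with $\sum_jw_jQ(g,u_j)>0$ for all $g\in\mathcal G$. Put $u=(\sum_jw_ju_j^2)^{1/2}$. Then $u\in\DD_\ell$, and $|\nabla u|^2\le\sum_jw_j|\nabla u_j|^2$ almost everywhere by the Cauchy--Schwarz inequality. Hence $Q(g,u)>0$ for all $g\in\mathcal G$. Adding a constant to $h$ changes nothing, so
\begin{equation}\label{eq:trap}
\int|\nabla u|^2e^{h(f)}d\mu\le\lambda\int u^2e^{h(f)}d\mu\qquad\text{for all }h\in\HH .
\end{equation}
Letting $\lambda\downarrow\Lambda(\ell)$ completes the proof.\qed

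\section{Proof of Theorem~\ref{thm:limit}: The optimal rate governs all designs}\label{app:limit}

\subsection{Functions with small gradient are nearly conserved}
We work in $\T^D$ or $\R^D$. For $0<\delta\le1$, let $\rho$ be the probability density proportional to $(1-|y|^2/\delta^2)_+^2$. For a bounded Lipschitz function $v$, write $\tilde v=v*\rho$. Since $\rho\in C^1$, the function $\tilde v$ is $C^2$ with bounded derivatives.

\begin{lemma}\label{lem:conserve}
Let $O$ be open, with closed $\delta$-neighborhood $O^\delta$, and let $A,T\ge1$. Let $dZ_t=b_t\,dt+\sigma_t\,dW_t$ satisfy the bounds of Condition~\ref{con:design}(i) on the event $\{Z_t\in O\}$. Suppose that, for $t\le T$, $Z_t$ has a density with $p_t(z)\le e^3p_t(z')$ whenever $z\in O$ and $|z-z'|\le\delta$. Put $g_t^2=\int_{O^\delta}|\nabla v|^2p_t$ and $\tau=\inf\{t\ge0:Z_t\notin O\}$. Then
\[
\|\tilde v-v\|_{L^2(O,p_t)}\le5\delta g_t,\qquad
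\Big\|\sup_{t\le T}|\tilde v(Z_{t\wedge\tau})-\tilde v(Z_0)|\Big\|_{L^2}\le\frac{28\,DAT}{\delta}\,\sup_{t\le T}g_t .
\]
\end{lemma}

\begin{proof}
In polar coordinates,
\[
\int|\nabla\rho|\le\frac{4\int_0^1(1-r^2)r^{D-1}dr}{\delta\int_0^1(1-r^2)^2r^{D-1}dr}=\frac{D+4}{\delta}\le\frac{5D}\delta .
\]
We have $|\nabla\tilde v|\le|\nabla v|*\rho$, $|\nabla^2\tilde v|\le|\nabla v|*|\nabla\rho|$, and
\[
|\tilde v(z)-v(z)|\le\delta\int\!\!\int_0^1|\nabla v|(z-sy)\,\rho(y)\,ds\,dy .
\]
Each right side is a constant times an average of translates of $|\nabla v|$ by vectors of length at most $\delta$. Each such translate has $L^2(O,p_t)$ norm at most $e^{3/2}g_t\le5g_t$. So the $L^2(O,p_t)$ norms of $|\nabla\tilde v|$, $|\nabla^2\tilde v|$, and $\tilde v-v$ are at most $5g_t$, $25Dg_t/\delta$, and $5\delta g_t$.

Apply It\^o's formula to $\tilde v(Z_{t\wedge\tau})$, and note that $Z_t\in O$ for $t<\tau$. The drift is bounded by
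\[
\mathbf 1_O(Z_t)\Big(|b_t||\nabla\tilde v(Z_t)|+\tfrac12\|\sigma_t\|_F^2|\nabla^2\tilde v(Z_t)|\Big).
\]
Conditioning on $Z_t$ shows that its $L^2$ norm is at most $A(5+12.5D/\delta)g_t$. By Doob's inequality and $\EE[\|\sigma_t\|_F^2\mid Z_t]\le A$, the supremum of the martingale part has $L^2$ norm at most $10\sqrt{AT}\sup_tg_t$. Integrate the drift over $[0,T]$ and add, using $AT\ge1$ and $D/\delta\ge1$.
\end{proof}

\subsection{The lower bound on the optimal rate}
Fix $\lambda>\Lambda(\ell+\eps)$ and put $\vartheta=\sqrt{K\lambda}$. It suffices to show that $\vartheta\ge\delta/(140\,dKAT)$. This is clear if $10\delta\vartheta>1$, so assume $10\delta\vartheta\le1$.

Take $u\in\DD_{\ell+\eps}$ satisfying \eqref{eq:trap}, and let $v(z)=\prod_{i=1}^Ku(z^i)$. Write
\[
q_t(z)=\exp\Big(h_t\big(f(z^1),\dots,f(z^K)\big)-\sum_iU(z^i)\Big).
\]
When all arguments but one are fixed, $h_t$ belongs to $\HH$. Applying \eqref{eq:trap} in each variable $z^i$ and summing gives
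\begin{equation}\label{eq:product}
\int|\nabla v|^2q_t\le\vartheta^2\int v^2q_t .
\end{equation}
The function $\log q_t$ is $2\sqrt K\,\Gamma L$-Lipschitz, and $|\log p_t-\log q_t|\le1$. Hence $p_t(z)\le e^2q_t(z')$ whenever $|z-z'|\le\delta$.

We use Lemma~\ref{lem:conserve} with $O=\X^K$ and $D=dK$. Its proof uses $g_t$ only through the bound $5g_t$ on the $L^2(p_t)$ norms of translates of $|\nabla v|$. By \eqref{eq:product}, the square of each such norm is at most
\[
e^2\int|\nabla v|^2q_t\le e^3\vartheta^2\int v^2p_t .
\]
So both conclusions of the lemma hold with $g_t=\vartheta\|v\|_{L^2(p_t)}$.

The first conclusion and $10\delta\vartheta\le1$ give $\|v\|_{L^2(p_t)}\le2\|\tilde v\|_{L^2(p_t)}$. Set
\[
Y_t=\tilde v(Z_t),\qquad y=\sup_{t\le T}\|Y_t\|_{L^2},\qquad\Delta=\Big\|\sup_{t\le T}|Y_t-Y_0|\Big\|_{L^2}.
\]
Then $0<y<\infty$, and the second conclusion gives $\Delta\le56\,dKAT\,\vartheta y/\delta$.

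Since $L\delta\le\eps$, we have $\tilde v(z)=0$ whenever $f(z^i)\le\ell$ for some $i$. By Condition~\ref{con:design}(iii), given $Z_0$, the process $Y$ reaches zero by time $T$ with probability at least $\frac12$. Hence $\Delta^2\ge\frac12\|Y_0\|_{L^2}^2$, and
\[
y\le\|Y_0\|_{L^2}+\Delta\le(1+\sqrt2)\Delta\le140\,dKAT\,\vartheta y/\delta .
\]
Dividing by $y$ proves the bound.

\subsection{The converse}
Changing $h$ by at most $r$ in supremum norm changes $\lambda_h$ by a factor of at most $e^{2r}$. So there is a smooth $h\in\HH$ with $\lambda_h(\ell)\ge\Lambda(\ell)/2$. The stationary diffusion \eqref{eq:langevin} satisfies (i) and (ii), and its drift is bounded by $G_1=2\Gamma L$.

Let $S_t$ be its survival probability in $\{f>\ell\}$. On $[0,1]$, its Girsanov density with respect to $z+\sqrt2W_t$ has second moment at most $e^{G_1^2/2}$. The density of $z+\sqrt2W_1$ on $\T^d$ is at most $1$. The Cauchy--Schwarz inequality and \eqref{eq:killed} give, for every $z$,
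\[
S_{1+t}(z)\le\EE_zS_t(Z_1)\le e^{G_1^2/4}\Big(\int S_t^2\,dx\Big)^{1/2}\le e^{G_1^2/4}(\min p_h)^{-1/2}e^{-\lambda_h(\ell)t}.
\]
Since $\min p_h\ge(2\pi)^{-d}e^{-\pi\sqrt d\,G_1}$ and $G_1\ge2$, this is at most $\frac12$ once $\lambda_h(\ell)t\ge2(G_1^2+d)$. This proves (iii) with the stated $T$.\qed

\section{Proof of Theorem~\ref{thm:diss}: Dissipative designs}\label{app:diss}
The derivative bounds in Condition~\ref{con:smooth} follow from \eqref{eq:wall}. The function $\bar f$ is constant outside $\Ball_{2R}$, so its range has length at most $4RL_0$. Since $\delta\le1/d$ and $R\ge4$,
\[
\frac{\mu(\Ball_R^c)}{\mu(\Ball_R)}\le\frac dR\int_0^\infty e^{ds/R+1-3s/\delta}ds\le1 ,
\]
so $\nu\le2\mu$. It remains to bound $\lambda_h(\ell+\eps)$ for the function $h$ of Condition~\ref{con:diss}. Let $R_1=R-\delta$, $O=\{|x|<R_1\}$, and $T'=R^2+T$.

\emph{Step 1: success without leaving $O$.} Start the diffusion at $z\in\Ball_{R-2\delta}$. By dissipativity, $|Z_t|^2+t$ is a supermartingale until $Z$ enters $\Ball_{R_0}$. Stop it at that time, at the exit from $O$, or at time $R_1^2$, whichever comes first. In the last two cases its value is at least $R_1^2$. So the first case has probability at least $1-|z|^2/R_1^2\ge\delta/R$.

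From a point of $\Ball_{R_0}$, the supermartingale $|Z_t|^2-\beta t$ shows that the diffusion leaves $O$ within time $T$ with probability at most $(R_0^2+\beta T)/R_1^2\le\frac14$. Now use Condition~\ref{con:diss}(iii) and the strong Markov property. With probability at least $\delta/(4R)$, the diffusion from $z$ reaches $\{f\le\ell\}$ by time $T'$ without leaving $O$.

\emph{Step 2: the inner ball.} Let $u\in\DD_{\ell+\eps}$ be a test function for $\bar f$. Then $\tilde u$ vanishes on $O\cap\{f\le\ell\}$, because $L_0\delta\le\eps$. Start the diffusion from $p$, and put $g^2=\int_{\Ball_R}|\nabla u|^2p$. Lemma~\ref{lem:conserve} applies because $\Gamma L_0\delta\le1$. Together with Step~1, it gives
\[
\frac{\delta}{4R}\int_{\Ball_{R-2\delta}}\tilde u^2p\le\Big(\frac{28\,dAT'g}{\delta}\Big)^2,\qquad\int_O(\tilde u-u)^2p\le25\delta^2g^2 .
\]
On $\Ball_R$, the densities $p$ and $p_h$ are proportional up to a factor $e^{\pm1}$. Therefore
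\begin{equation}\label{eq:inner}
\int_{\Ball_{R-2\delta}}u^2p_h\le\frac{CR(dAT')^2}{\delta^3}\int|\nabla u|^2p_h .
\end{equation}

\emph{Step 3: the wall.} Fix a unit vector $\omega$. For $r\ge r_0=R-3\delta\ge1$, let
\[
w(r)=r^{d-1}\exp\big(h(\bar f(r\omega))-3(r-r_0)/\delta\big).
\]
Almost everywhere, $(\log w)'\le d+\Gamma L_0-3/\delta\le-2/\delta$. For a compactly supported Lipschitz function $\psi$ with $\psi(r_0)=0$, integration by parts gives
\[
\frac2\delta\int\psi^2w\le-\int\psi^2w'=2\int\psi\psi'w,\qquad\text{so}\qquad\int\psi^2w\le\delta^2\int(\psi')^2w .
\]
Take $\psi(r)=u(r\omega)\min\{1,(r-r_0)/\delta\}$. For $r\ge r_0$, the difference $3(r-r_0)/\delta-\Psi(3(r-R)/\delta)$ lies in $[0,10]$. So $w(r)$ is proportional to $r^{d-1}p_h(r\omega)$ up to a factor $e^{10}$. Integrating over $\omega$ yields
\[
\int_{|x|>R-2\delta}u^2p_h\le2e^{10}\Big(\int_{\Ball_{R-2\delta}}u^2p_h+\delta^2\int|\nabla u|^2p_h\Big).
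\]
Combining this with \eqref{eq:inner} proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:universal}: One diffusion attains the optimal rate}\label{app:universal}
The key lemma is an approximate form of the maximum principle of potential theory, which says that a potential is maximized on the support of its charges.

\begin{lemma}[Contact]\label{lem:contact}
Let $h\in\HH$ and $s_1,\dots,s_N\in I$, and put $H_i(s)=\sum_{j\ne i}k(s-s_j)$. Then some index $i$ satisfies
\[
(h+H_i)(s_i)\ge\max_I(h+H_i)-\tfrac52 .
\]
\end{lemma}

\begin{proof}
Rescale $I$ so that $\Gamma=1$ and $I$ has length at most $J$. Let $H(s)=\sum_{j=1}^Ne^{-|s-s_j|}$, and let $s^*$ maximize $h+H$ on $I$. Some interval of length $1$ contains at least $N/J=3(J+1)$ of the points $s_j$. At any of them, $H\ge3(J+1)/e\ge J+1$. Since $h$ varies by at most $J$, it follows that $H(s^*)\ge1$.

We claim that
\begin{equation}\label{eq:contact}
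(h+H)(s_i)\ge(h+H)(s^*)-\tfrac12\qquad\text{for some }i .
\end{equation}
This is clear if $s^*$ is one of the points. Otherwise write $H(s^*)=a_++a_-$, where $a_+$ and $a_-$ are the contributions of the points to the right and to the left of $s^*$. By symmetry, assume $a_+\ge a_-$. Then $a_+>0$, so there is a nearest point $s_i=s^*+r$ to the right. At that point,
\[
H(s_i)=a_+e^r+a_-e^{-r}\ge H(s^*)\cosh r\ge H(s^*)+r^2/2 .
\]
Since $h(s_i)\ge h(s^*)-r$ and $r^2/2-r\ge-\frac12$, the claim follows.

Finally, $0\le e^{-|s|}-k(s)\le1/N$, and the omitted term $j=i$ is at most $1$. So $H-2\le H_i\le H$ on $I$, and \eqref{eq:contact} gives the lemma.
\end{proof}

Fix $h\in\HH$. For $x\in\X^N$, take $s_j=f(x^j)$ and define the continuous weights
\[
r_i(x)=\exp\Big((h+H_i)(f(x^i))-\max_I(h+H_i)\Big).
\]
They have three properties.
\begin{enumerate}
\item[(1)] $r_i\le1$.
\item[(2)] When the other particles are fixed, $r_ie^{-V}$ is a constant multiple of $p_h(x^i)$. Indeed, the function $H_i$ does not depend on $x^i$, and $V$ equals $U(x^i)+H_i(f(x^i))$ plus terms that do not involve $x^i$.
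\item[(3)] $\sum_ir_i\ge e^{-5/2}\ge\frac1{13}$, by Lemma~\ref{lem:contact}.
\end{enumerate}
Let $F\in C_c^\infty(\{f>\ell\}^N)$. As a function of $x^i$ alone, $F$ is zero or belongs to $\DD_\ell$. Using (1), (2), and (3) in turn,
\[
\int|\nabla F|^2d\Pi\ \ge\ \sum_i\int|\nabla_iF|^2r_i\,d\Pi\ \ge\ \lambda_h(\ell)\sum_i\int F^2r_i\,d\Pi\ \ge\ \frac{\lambda_h(\ell)}{13}\int F^2d\Pi .
\]
The supremum over $h$ gives \eqref{eq:universal}.

Since $0\le k\le1$, we have $\Pi\ge e^{-N^2}\mu^{\otimes N}$, and hence $\nu^{\otimes N}\le e^{N^2+NL}\Pi$. By \eqref{eq:killed} with $\Omega=\{f>\ell\}^N$,
\[
\PP(\tau_\ell>t)=\int S_t\,d\nu^{\otimes N}\le e^{N^2+NL}\|S_t\|_{L^2(\Pi)}\le e^{N^2+NL-\Lambda(\ell)t/13}.
\]
This is the stated tail bound.\qed

\section{Proof of Theorem~\ref{thm:euler}: Optimization error}\label{app:euler}
Direct differentiation gives $|k'|\le\Gamma$ and $|k''|\le N\Gamma^2$. Hence $|\nabla V|\le2N^{3/2}\Gamma L\le G$. In a direction $(y^1,\dots,y^N)$, the second derivative of the pair term $(i,j)$ is at most $(2N\Gamma^2L^2+\Gamma L)(|y^i|^2+|y^j|^2)$ in absolute value. Summing over pairs and adding the terms from $U$ gives $|\nabla^2V|\le G$. The choice of $M$ ensures that
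\[
\eta\le\frac1{60\,d\,t\,NG^2}\qquad\text{and}\qquad\eta\le\frac{\eps^2}{60\,dL^2}.
\]
In particular, $\eta G^2\le1$.

Let $\hat X$ be the continuous interpolation of \eqref{eq:euler}, with drift $-\nabla V(X_m)$ on $[m\eta,(m+1)\eta)$. On that interval, $\EE|\hat X_s-X_m|^2\le\eta^2G^2+2\eta dN\le3\eta dN$. As in \cite{dalalyan}, Girsanov's theorem bounds the relative entropy of the law of $\hat X$ on $[0,t]$ with respect to that of \eqref{eq:intro} by
\[
\frac14\int_0^t\EE\big|\nabla V(\hat X_s)-\nabla V(X_{\lfloor s/\eta\rfloor})\big|^2ds\le t\,G^2\eta\,dN\le\frac1{60}.
\]
By Pinsker's inequality, the two laws are within $\frac1{10}$ in total variation. By Theorem~\ref{thm:universal}, some particle of $\hat X$ therefore enters $\{f\le\ell\}$ by time $t$, except with probability $e^{-3}+\frac1{10}$.

Condition on the past at the first such time. The displacement of that particle until the next grid time has second moment at most $\eta^2G^2+2\eta d\le3\eta d$. So its objective value rises by more than $\eps$ with probability at most $3\eta dL^2/\eps^2\le\frac1{20}$. The total failure probability is less than $\frac14$.\qed

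\section{Proofs of the Separation Results}

\subsection{Proof of Theorem~\ref{thm:targets}: Exponentially many targets are needed}\label{app:targets}
Let $\kappa=n^2$, and call an arc of length $1/\kappa$ a \emph{unit}. Label the windows $[j-1,j]$, $j=1,\dots,2n$, as \emph{slow} or \emph{fast}, with exactly one slow window in each pair $(2i-1,2i)$. For each of the $2^n$ labelings, define a piecewise linear function $f^\circ$ by moving to the right from a fixed point of the circle.
\begin{enumerate}
\item It rises from $-1$ to $0$ in one unit.
\item It crosses the windows in order. A slow window is crossed linearly in $n$ units. A fast window is crossed up, down, and up again, with one unit for each leg.
\item It rises from $2n$ to $2n+1$ in $3n$ units, ending at a point $x_0$.
\item It is constant for $n$ units, ending at a point $x_1$.
\item It falls to $-1$ in one unit.
\end{enumerate}
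Elsewhere $f^\circ=-1$. The five pieces have total length less than $\pi$, and $x_0,x_1$ do not depend on the labeling. Let $I=[-1,2n+1]$ and $U^\circ(x)=\kappa\operatorname{dist}(x,x_0)$.

Obtain $f$ and $U$ by convolving $f^\circ$ and $U^\circ$ with a smooth even probability kernel of radius $\zeta=1/(10n\kappa\Gamma)$, and normalize $U$ by adding a constant. Condition~\ref{con:smooth} holds with $\nu$ uniform and $L$ polynomial in $n$. We have $|f-f^\circ|\le1/\Gamma$. Moreover, $f=f^\circ$ away from the breakpoints, where $f^\circ$ takes integer values, so $\{f>\ell\}=\{f^\circ>\ell\}$ is an arc. For $h\in\HH$, put
\[
\Phi=h(f^\circ)-U^\circ .
\]
This function is $(1/\zeta)$-Lipschitz and lies within $1$ of $\log p_h+\text{const}$. Up to a factor $e^2$, we may therefore compute $\lambda_h(\ell)$ with the weight $e^\Phi$.

\emph{Part (i).} Give $h$ slope $-(n+3)$ on the slow windows, slope $-3n$ on $[2n,2n+1]$, and slope $0$ elsewhere. Then $\Phi$ falls by $3$ across each slow window and rises by $3$ across each fast one. So it stays within $3$ of $\Phi(x_0)$ on pieces 1--3. It decreases on piece~4, and it is within $1$ of a nondecreasing function on piece~5.

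Hence, on the arc $\{f>\ell\}$, the weight $e^\Phi$ is within constant factors of a weight $w$ that is nonincreasing to the left of $x_1$ and nondecreasing to the right. Each $u\in\DD_\ell$ vanishes at both ends of the arc. Integrating $u'$ from the end on the same side of $x_1$ as $x$ gives $u(x)^2w(x)\le\pi\int(u')^2w$. Thus $\int u^2w\le\pi^2\int(u')^2w$, and $\lambda_h(\ell)\ge c$.

\emph{Part (ii).} Call window $j$ \emph{steep} for $h$ if $h(j-1)-h(j)\ge n/2$. We show that $\lambda_h(\ell)\le e^{-n/3}$ unless the steep windows are exactly the slow ones, which happens for at most one labeling.

If a slow window is not steep, let $y_0<y_1$ be the ends of its crossing. If a fast window is steep, let $y_0<y_1$ be the ends of its descending leg. In both cases $\Phi(y_1)\ge\Phi(y_0)+n/2$. Also $\Phi(x_0)=\Phi(x_1)+n$. Therefore
\[
\max\{\Phi(y_1),\Phi(x_0)\}\ge\max\{\Phi(y_0),\Phi(x_1)\}+n/2 .
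\]
Let $u$ equal $1$ on $[y_0+\zeta,x_1-\zeta]$, vanish outside $[y_0,x_1]$, and be linear in between. It equals $1$ within distance $\zeta$ of both $y_1$ and $x_0$. Its quotient is thus at most $C\zeta^{-2}e^{-n/2}$, which is at most $e^{-n/3}$ for large $n$.

\emph{Parts (iii) and (iv).} If $h$ is convex, its steep windows form an initial segment. For $n\ge2$, the slow windows never do.

The density of $\mu$ is within constant factors of $\kappa e^{-U^\circ}$. Piece~5 sweeps linearly through $I$ and has $U^\circ\le n+1$, so
\begin{equation}\label{eq:dos}
D_f(s)\ge c\,e^{-n}/(n\Gamma)\qquad\text{for all }s\in I .
\end{equation}
The set $\{U^\circ\ge n\}$ has mass at most $Ce^{-n}$, and $f^\circ\ge2n+\frac23$ on its complement. So $D_f(s)\le Ce^{-n}$ for $s\le2n$. It follows that $-\log D_f$ varies by $O(\log n)$ on $[0,2n]$ and has no steep window. This proves (iii). Finally, two of the objectives differ only on $\{U^\circ\ge3n-1\}$, which has mass at most $Ce^{-3n}$. Together with \eqref{eq:dos}, this proves (iv).\qed

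\subsection{Proof of Theorem~\ref{thm:anneal}: Annealing has no universal competitor}\label{app:anneal}
Let $\kappa=1000d^2$. For $\theta\in\{0,\pi\}^d$, define
\[
U(x)=\text{const}+\kappa\sum_{j=1}^d\Big(\frac j2\sin^2x_j+d\cos x_j\Big),\qquad
f_\theta(x)=-\sum_{j=1}^d\cos x_j-(2d+2)\prod_{j=1}^d\chi(x_j-\theta_j),
\]
where differences of angles are taken in $[-\pi,\pi]$. Condition~\ref{con:smooth} holds with $\nu$ uniform and with $L,E$ polynomial in $d$.

\emph{Part (i).} Run stages $i=d,d-1,\dots,1$, each of duration $20d$. In stage $i$, set $\gamma=\kappa(d+a)$ with $a=i\cos\theta_i$. The drift of the coordinate $y=x_j-\theta_j$ is
\[
-\kappa\sin y\,\big(j\cos y+a\cos\theta_j\big),
\]
plus a term from the product of cutoffs. That term is a nonnegative multiple of $\chi'(y)$, so it points toward $y=0$.

In stage $j$, the displayed drift is $-\kappa j\sin y\,(1+\cos y)$, which also points toward $0$. View $y$ as a point of $(0,2\pi)$. The generator applied to $y(2\pi-y)/2$ is then at most $-1$. So $y$ fails to reach $0$ during this stage with probability at most $(\pi^2/2)/(20d)\le1/(4d)$.

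From stage $j$ onward, $a\cos\theta_j\ge-(j-1)$. For $|y|\le1/(2\sqrt d)$, we then have $j\cos y+a\cos\theta_j\ge\frac12$, so $y$ times the drift is at most $-\kappa y^2/4$. On this range, the generator applied to $e^{\kappa y^2/16}$ is at most
\[
\Big(\frac\kappa8-\frac{\kappa^2y^2}{64}\Big)e^{\kappa y^2/16}\le\frac\kappa4 .
\]
By optional stopping, after reaching $0$ the coordinate leaves this range before the schedule ends with probability at most $(1+5\kappa d^2)e^{-\kappa/(64d)}\le1/(4d)$.

A union bound shows that, with probability at least $\frac12$, all coordinates end with $|x_j-\theta_j|\le\frac12$. At such a point, $f_\theta\le d-(2d+2)=-d-2$.

\emph{Part (ii).} The cubes $Q_\theta=\{x:\max_j|x_j-\theta_j|<1\}$ are disjoint. In a neighborhood of every point outside $Q_\theta$, the function $f_\theta$ equals $f_\circ=-\sum_j\cos x_j\ge-d$. Fix the random bits of the algorithm and run it on $f_\circ$. Its queries and its output meet at most $q+1$ cubes. For every other $\theta$, the run on $f_\theta$ is identical and returns a point with $f_\theta\ge-d$. Averaging over the random bits and over a uniform $\theta$ proves the claim.\qed

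\end{document}
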